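\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}

\title{\textbf{The Exact Boundary of Linear Optimality in the\\ Repeated Scalar Witsenhausen Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Li determined when linear control is optimal in Witsenhausen's counterexample, where each of two controllers acts once. We answer the same question when they act in turn on a scalar plant for any finite number $n$ of rounds, with perfect recall, Gaussian process noise and time-varying coefficients. An affine policy is optimal if and only if some solution of two coupled Riccati recursions passes $n(n+1)/2$ explicit quadratic tests, one for each time window. The optimal policy is then unique, linear and memoryless. Feedback of the noisy observations to the first controller does not change this region. For time-invariant plants with process noise, we decide in the same way whether a steady solution of the recursions minimizes the infinite-horizon average cost. If the first controller acts only in the first round, then outside the region the gain of every optimal encoder oscillates at all large scales, and its canonical version defines the integers over the real exponential field.
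\end{abstract}

\section{Introduction}

Witsenhausen's example of 1968~\cite{Wit} consists of two decisions. A first controller sees the state and pays to move it. A second controller sees the result through noise and cancels it as well as it can, free of charge. Although the problem is linear, quadratic and Gaussian, nonlinear signaling can beat every affine policy. Lu and Li~\cite{LL} found the exact set of parameters for which this happens.

This paper finds the corresponding set when the two decisions are repeated. For $t=1,\dots,n$, let
\begin{equation}\label{eq:model}
Z_t=X_t+U_t,\qquad Y_t=Z_t+N_t,\qquad X_{t+1}=A_t(Z_t-V_t)+W_t,
\end{equation}
where $X_1\sim\mathcal N(0,\sigma^2)$, $N_t\sim\mathcal N(0,r_t)$ and $W_t\sim\mathcal N(0,q_t)$ are independent. The first controller chooses $U_t$ as a Borel function of $X_1,\dots,X_t$. The second chooses $V_t$ as a Borel function of $Y_1,\dots,Y_t$. In the variant \emph{with feedback}, $U_t$ may also depend on $Y_1,\dots,Y_{t-1}$. The cost is
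\begin{equation}\label{eq:cost}
J=\sum_{t=1}^n\E\big[k_t^2U_t^2+w_t(Z_t-V_t)^2\big].
\end{equation}
Throughout, $\sigma,r_t,A_t,w_t>0$, $q_t\ge0$ and $0<k_t\le\infty$. The value $k_t=\infty$ means that $U_t=0$ is imposed. Witsenhausen's problem is the case $n=1$, $r_1=w_1=1$.

The one-round theorem cannot be applied round by round, for two reasons. After a nonlinear move, the conditional law of the state is no longer Gaussian, while the comparison in~\cite{LL} starts from a Gaussian law. In addition, a signal may be spread over many rounds and read only at the end. Such signals can be profitable when no one-round signal is.

\subsection{Contributions}

Call a sequence $\alpha=(\alpha_1,\dots,\alpha_n)\in(0,1]^n$ \emph{stationary} if it solves
\begin{align}
v_t&=\alpha_t^2p_t,&\beta_t&=\frac{v_t}{v_t+r_t},&p_{t+1}&=A_t^2(1-\beta_t)v_t+q_t,\label{eq:fwd}\\
S_t&=(1-\beta_t)^2(w_t+A_t^2P_{t+1}),&\alpha_t&=\frac{k_t^2}{k_t^2+S_t},&P_t&=\alpha_tS_t,\label{eq:bwd}
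\end{align}
with $p_1=\sigma^2$ and $P_{n+1}=0$. Here $\alpha_t=1$ if $k_t=\infty$. The associated policy is
\begin{equation}\label{eq:lin}
Z_t=\alpha_tX_t,\qquad V_t=\beta_tY_t.
\end{equation}

For $1\le t\le\tau\le n$, a \emph{path} on the window $[t,\tau]$ is a list of real numbers $x_t,z_t,\dots,z_\tau$. We put $x_{j+1}=A_j(1-\beta_j)z_j$ and require $z_j=x_j$ whenever $k_j=\infty$. The \emph{evidence} and the \emph{cost} of the path are
\[
\mathcal E=\sum_{j=t}^\tau\frac{z_j^2}{v_j+r_j},\qquad
\mathcal C=\sum_{j=t}^\tau k_j^2(z_j-x_j)^2+\sum_{j=t}^{\tau-1}w_j(1-\beta_j)^2z_j^2 .
\]
The \emph{window test} on $[t,\tau]$ asks that every path satisfy
\begin{equation}\label{eq:test}
\mathcal E>x_t^2/p_t\quad\Longrightarrow\quad\mathcal C\ge P_tx_t^2 .
\end{equation}
In words, making a large state evident to the second controller must cost at least as much as regulating it linearly.

Our main result, Theorem~\ref{thm:main}, says that an affine policy is optimal if and only if some stationary sequence passes every window test. In that case \eqref{eq:lin} is the only optimal policy, also on the boundary of the region. For $n=1$ this is the critical curve of~\cite{LL}.

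Corollary~\ref{cor:avg} gives the exact criterion for a steady solution of \eqref{eq:fwd}--\eqref{eq:bwd} to minimize the infinite-horizon average cost, for constant coefficients with $k<\infty$ and $q>0$. There no bound on the window length suffices.

When the first controller acts only in round one, we also extend the nonlinear half of the theorem of Lu and Li to every finite horizon (Theorem~\ref{thm:tail} and Corollary~\ref{cor:Z}). We make no claim about the shape of nonlinear optima when it acts in several rounds.

The main work is the proof of sufficiency. We summarize the conditional law of the state by its relative Fisher information at all noise levels. Observation and process noise transform this profile by an exact formula (Lemma~\ref{lem:filter}). The control effort dominates a distance between the profiles before and after a move, even if neither law is Gaussian (Lemma~\ref{lem:transport}). These two facts turn a deterministic dynamic program for \eqref{eq:test} into a lower bound for every policy.

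\subsection{Related Work}

Linear policies are optimal under partially nested information~\cite{HC}, and in certain scalar problems with feedback where the signal travels on a separate channel~\cite{BB}. Neither result covers \eqref{eq:model}.

The closest work is~\cite{LL}, which builds on the transport formulation of Wu and Verd\'u~\cite{WV}. Three ideas below come from~\cite{LL}: testing optimality on a rare set of states, expressing the gain of a nonlinear estimator by Fisher information along the Ornstein--Uhlenbeck flow, and deducing non-tameness from the absence of a limiting gain. Among later papers, Quartz et al.~\cite{QSDL} certify cost bounds at Witsenhausen's original parameters. Etesami and Touri~\cite{ET} exclude closed forms for non-affine optimal first controllers, also in systems with several controllers. They report that Ganz has stated a quantitative form of the nonconvergence of the gain for one round \cite[Section~1.4]{ET}, so we claim no novelty for Theorem~\ref{thm:tail} at $n=1$.

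For longer horizons, Park and Sahai~\cite{PS} approximate the optimal cost of a related scalar two-controller problem within a constant factor. Zhu and Ba\c{s}ar~\cite{ZB} study a different extension, a chain of memoryless controllers, and find the best cost with linear signaling by propagating a variance, as we do in Lemma~\ref{lem:affine}. These works do not determine the region of linear optimality.

Our transport inequality rests on the evolution variational inequality of Ambrosio, Gigli and Savar\'e~\cite{AGS}. Comparing two flows run for different times is familiar from~\cite{EKS}, and the function $\Gamma$ in our proof is a multiple of the deficit in Fathi's symmetrized Talagrand inequality~\cite{Fathi}. What we add is to synchronize the two flows by their logarithmic Sobolev deficits.

\section{Necessary Condition}

\textbf{Notational Convention.}
Let $\F_t$ be generated by $Y_1,\dots,Y_t$, with $\F_0$ trivial. Put $K_t=k_t^2+S_t$. If $k_t=\infty$, the terms with a factor $k_t^2$ or $K_t$ multiply zero and are omitted. Only policies of finite cost matter, and under them all variables in \eqref{eq:model} are square integrable. The letters $G,G',G''$ denote standard normal variables, independent of each other and of everything else.

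We first record the response to a linear second controller.

\begin{lemma}\label{lem:lqr}
Fix $\beta_1,\dots,\beta_n\in(0,1)$, define $S_t,\alpha_t,P_t$ by \eqref{eq:bwd}, and let $J_\alpha$ be the cost of \eqref{eq:lin}. Suppose $V_t=\beta_tY_t$, and each $U_t$ is a square integrable function of $X_1$ and $(N_j,W_j)_{j<t}$ that vanishes if $k_t=\infty$. Then
\[
J=J_\alpha+\sum_tK_t\E(Z_t-\alpha_tX_t)^2 .
\]
Under \eqref{eq:lin}, the expected cost from round $t$ on, given $X_t=x$, is $P_tx^2$ plus a constant.
\end{lemma}

\begin{proof}
The expectation of $w_t(Z_t-V_t)^2+P_{t+1}X_{t+1}^2$ is $S_t\E Z_t^2$ plus a constant. Both claims follow by summing over $t$ and using
\begin{equation}\label{eq:square}
k_t^2(z-x)^2+S_tz^2=P_tx^2+K_t(z-\alpha_tx)^2. \qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{lem:affine}
The minimum of $J$ over affine policies, with or without feedback, is attained by \eqref{eq:lin} for some stationary sequence.
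\end{lemma}

\begin{proof}
Under an affine policy all variables are jointly Gaussian. Hence $p_t=\Var(X_t\mid\F_{t-1})$ and $v_t=\Var(Z_t\mid\F_{t-1})$ are constants. With $\beta_t=v_t/(v_t+r_t)$ we have $\Var(Z_t\mid\F_t)=(1-\beta_t)v_t$. So the recursion for $p_{t+1}$ in \eqref{eq:fwd} holds, and
\begin{equation}\label{eq:det}
J\ge\sum_t\big[k_t^2(\sqrt{v_t}-\sqrt{p_t})^2+w_t(1-\beta_t)v_t\big].
\end{equation}
Regard $v_t\ge0$ as free when $k_t<\infty$, and set $v_t=p_t$ otherwise. The $p_t$ are bounded, so the right side is coercive and has a minimizer.

All $v_t$ are positive at a minimizer. Otherwise, at the first zero we have $p_t>0$ and thus $k_t<\infty$. Raising $v_t$ to $\delta^2$ lowers the $t$th term by an amount of order $\delta$. It raises each later $p_j$, and hence each later term, by at most $O(\delta^2)$. This contradicts minimality.

With $\alpha_t=\sqrt{v_t/p_t}$, the policy \eqref{eq:lin} gives equality in \eqref{eq:det}, so it is a best affine policy. Since $\E X_t^2=p_t>0$, Lemma~\ref{lem:lqr} forces these gains to satisfy \eqref{eq:bwd}.
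\end{proof}

For any stationary sequence, $\beta_tY_t$ is the conditional mean of $Z_t$ under \eqref{eq:lin}. By induction, $X_t\sim\mathcal N(0,p_t)$ is then independent of $\F_{t-1}$, and the observations $Y_t\sim\mathcal N(0,v_t+r_t)$ are independent. We use this to turn a failed test into a better policy.

\begin{lemma}\label{lem:nec}
If a stationary sequence fails a window test, then some policy without feedback costs less than $J_\alpha$.
\end{lemma}

\begin{proof}
A failing path on $[t,\tau]$ has $x_t\ne0$ because $\mathcal C\ge0$. After scaling, $x_t=1$, $\mathcal E>1/p_t$ and $\mathcal C<P_t$. For large $T$ let
\[
B=\{T\le X_t\le T+1\},\qquad B'=\{|Y_j-Tz_j|\le\sqrt T\ \text{ for }t\le j\le\tau\}.
\]
Make two changes to \eqref{eq:lin}. On $B$, the first controller applies $U_j=T(z_j-x_j)$ for $t\le j\le\tau$. On $B'$, the second controller applies $V_\tau=Tz_\tau$. Nothing changes before round $t$, and
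\[
\mathbb P(B)=\exp\big(-T^2/(2p_t)+O(T)\big).
\]

Given $B$, the differences $X_j-Tx_j=Z_j-Tz_j$, $t\le j\le\tau$, start in $[0,1]$ and obey a linear recursion that does not involve $T$. Their moments are therefore bounded uniformly in $T$. So $\mathbb P(B'\mid B)\to1$, and Cauchy--Schwarz gives $\E[(Z_\tau-V_\tau)^2\mid B]=o(T^2)$. The rounds after $\tau$ then also cost $o(T^2)$. Thus the conditional cost from round $t$ on is $(\mathcal C+o(1))T^2$, against $(P_t+o(1))T^2$ under \eqref{eq:lin}.

Off $B$, the two trajectories agree unless $B'$ occurs along the linear trajectory. That event has probability at most $\exp(-T^2\mathcal E/2+o(T^2))$. Every $L^m$ norm of the realized cost is $O(T^2)$. Since $\mathcal E>1/p_t$, H\"older's inequality with $m$ large bounds the extra cost off $B$ by $o(\mathbb P(B))$. Altogether
\[
J-J_\alpha\le\mathbb P(B)\,T^2\big(\mathcal C-P_t+o(1)\big),
\]
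which is negative for large $T$.
\end{proof}

\paragraph{Consequences of Lemmas~\ref{lem:affine} and~\ref{lem:nec}.}
If an affine policy is optimal, then the stationary sequence of Lemma~\ref{lem:affine} passes every window test. We now prove the converse.

\section{Sufficient Condition}

Let $\mathcal H$ and $\mathcal I$ denote entropy and Fisher information relative to $\mathcal N(0,1)$, and let $\mathsf W$ be the quadratic Wasserstein distance. For a square integrable $X$, let $\mu_s$ be the law of $e^{-s}X+\sqrt{1-e^{-2s}}\,G$. We use two standard facts, valid for $s>0$.
\begin{enumerate}
\item[(F1)] $e^{2s}\mathcal I(\mu_s)$ is finite and nonincreasing, and $\mathcal H(\mu_s)=\int_s^\infty\mathcal I(\mu_{s'})\,ds'$ \cite[Chapter~5]{BGL}.
\item[(F2)] If $\mathcal H(\nu)<\infty$, then $s\mapsto\mathsf W^2(\mu_s,\nu)$ is locally absolutely continuous, and for almost every $s$ \cite[Section~11.2]{AGS}
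\[
\tfrac12\tfrac{d}{ds}\mathsf W^2(\mu_s,\nu)+\tfrac12\mathsf W^2(\mu_s,\nu)\le\mathcal H(\nu)-\mathcal H(\mu_s).
\]
\end{enumerate}

\begin{definition}[profile]
Let $X$ be square integrable and let $\F$ be a $\sigma$-field. For $0\le b<1$ put
\[
X^{(b)}=\sqrt b\,X+\sqrt{1-b}\,G,\qquad X^{(b)}_\perp=\sqrt{1-b}\,X-\sqrt b\,G.
\]
The \emph{profile} of $X$ given $\F$ is
\[
M(b)=\frac1{1-b}\,\E\Big[\E\big[X^{(b)}_\perp\mid X^{(b)},\F\big]^2\Big].
\]
\end{definition}

The profile is continuous on $[0,1)$. Indeed, $\E[X\mid X^{(b)},\F]$ is almost surely continuous in $b$ by Bayes' formula, and its square is uniformly integrable.

Let $H(b)$ and $I(b)$ be the expectations of $\mathcal H$ and $\mathcal I$ at the conditional law of $X^{(b)}$ given $\F$. Differentiating the Gaussian convolution shows that the relative score of this law is $\sqrt{b/(1-b)}\;\E[X^{(b)}_\perp\mid X^{(b)},\F]$. Hence $I(b)=bM(b)$. By (F1) with $b=e^{-2s}$, the profile is nondecreasing and $2H(b)=\int_0^bM$.

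Write $dM$ for the measure on $[0,1)$ that gives mass $M(b)$ to $[0,b]$. Its only possible atom is $M(0)=\E[\E[X\mid\F]^2]$, at $0$. The logarithmic Sobolev deficit
\[
D(b)=I(b)-2H(b)=\int_{[0,b]}b'\,dM(b')
\]
is continuous and nondecreasing, with $D(0)=0$. We invert it by setting
\[
c(\ell)=\Big(\inf\big(\{b:D(b)\ge\ell\}\cup\{1\}\big)\Big)^{-1/2},\qquad \ell>0.
\]
The function $c$ is finite, nonincreasing and at least $1$. For Borel $h\ge0$, a change of variables gives
\begin{equation}\label{eq:cov}
\int h\,dM=h(0)M(0)+\int_{\{c>1\}}c(\ell)^2\,h\big(c(\ell)^{-2}\big)\,d\ell .
\end{equation}

If $X$ is standard normal and independent of $\F$, then $M\equiv0$. Conversely, suppose $M(b)=0$ for one $b>0$. Then $X^{(b)}$ is conditionally standard normal. By characteristic functions so is $X$, and $M\equiv0$.

The next lemma describes the effect of an observation followed by process noise.

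\begin{lemma}\label{lem:filter}
Let $0\le\beta<1$, $0<\theta\le1$ and $\rho=\theta(1-\beta)$. The profile of $\tilde X=\sqrt\theta\,X^{(\beta)}_\perp+\sqrt{1-\theta}\,G'$ given $\F$ and $X^{(\beta)}$ is
\[
\tilde M(b)=\rho\,M(\beta+\rho b).
\]
\end{lemma}

\begin{proof}
Form $\tilde X^{(b)}$ and $\tilde X^{(b)}_\perp$ using $G''$. Then $X^{(\beta)},\tilde X^{(b)},\tilde X^{(b)}_\perp$ are orthonormal linear forms in $(X,G,G',G'')$. Their coefficients of $X$ form the vector $m=(\sqrt\beta,\sqrt{\rho b},\sqrt{\rho(1-b)})$. So the triple equals $mX$ plus an independent centered Gaussian vector of covariance $\mathrm{Id}-mm^{\mathsf T}$.

Put $b^*=\beta+\rho b$. Rotate the first two coordinates so that their coefficients become $\sqrt{b^*}$ and $0$. The coordinate with coefficient $0$ is independent of everything else and can be dropped from the conditioning. Jointly with $\F$, the remaining pair has the law of
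\[
\big(X^{(b^*)},\ \lambda X^{(b^*)}_\perp+\sqrt{1-\lambda^2}\,G'\big),\qquad\lambda^2=\frac{\rho(1-b)}{1-b^*}\le1 .
\]
Therefore $(1-b)\tilde M(b)=\lambda^2(1-b^*)M(b^*)$, as claimed.
\end{proof}

The effect of a move of the first controller is bounded by the following inequality.

\begin{lemma}\label{lem:transport}
Let $X,X'$ be square integrable, with profiles $M,M'$ given the same $\F$ and associated functions $c,c'$. Then
\[
\E(X-X')^2\ge\Big(\sqrt{M(0)}-\sqrt{M'(0)}\Big)^2+\int_0^\infty\big(c(\ell)-c'(\ell)\big)^2d\ell .
\]
\end{lemma}

\begin{proof}
Replace $X,X'$ by $X^{(\theta)},X'^{(\theta)}$, formed with the same noise. This multiplies $\E(X-X')^2$, $M(0)$ and $M'(0)$ by $\theta$. It replaces $D(b)$ by $D(\theta b)$, hence $c$ by $\max\{1,\sqrt\theta\,c\}$, and likewise $c'$. By Fatou's lemma as $\theta\uparrow1$, it suffices to treat the smoothed pair. We may thus assume that $H,M,D$ and their primed versions are finite and continuous on $[0,1]$, and that (F1) and (F2) apply down to $s=0$.

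For $u,u'\ge1$, let $\mathcal W(u,u')$ be the expected squared Wasserstein distance between the conditional laws of $X^{(1/u^2)}$ and $X'^{(1/u'^2)}$ given $\F$. Define
\[
\Gamma(u,u')=uu'\big[H(u^{-2})+H'(u'^{-2})-\tfrac12\mathcal W(u,u')\big].
\]
With $u=e^s$, facts (F1) and (F2) give
\[
\partial_u\Gamma=u'\big[H+H'-I-\tfrac12\mathcal W-\tfrac12\partial_s\mathcal W\big]\ge u'(2H-I)=-u'D(u^{-2}).
\]
Symmetrically, $\partial_{u'}\Gamma\ge-uD'(u'^{-2})$. We use only the integrated forms of these inequalities, which hold for each pair of conditional laws and hence in expectation.

Fix $C>1$ and a partition $0=\ell_0<\dots<\ell_m$ with $\ell_m>\max\{D(1),D'(1)\}$. Put $u_0=u_0'=C$, and for $i\ge1$ put $u_i=\min\{c(\ell_i),C\}$ and $u_i'=\min\{c'(\ell_i),C\}$. Then $u_m=u_m'=1$. If $u_i<u\le u_{i-1}$, then $u>c(\ell_i)$ and so $D(u^{-2})<\ell_i$. The same holds for $D'$. Moving one coordinate at a time, we get
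\[
\Gamma(u_i,u_i')-\Gamma(u_{i-1},u_{i-1}')\le\ell_i\,(u_{i-1}u_{i-1}'-u_iu_i').
\]
The right sides add up to $\sum_i(\ell_i-\ell_{i-1})(u_{i-1}u_{i-1}'-1)$, a Riemann sum of a bounded monotone function. Refining the partition yields
\begin{equation}\label{eq:Gamma}
\Gamma(1,1)\le\Gamma(C,C)+\int_0^\infty(cc'-1)\,d\ell .
\end{equation}

Next, $2C^2H(C^{-2})\le M(C^{-2})\to M(0)$ as $C\to\infty$, and likewise for $H'$. Comparing conditional means gives
\[
C^2\mathcal W(C,C)\ge\E\big[\E[X-X'\mid\F]^2\big]\ge\big(\sqrt{M(0)}-\sqrt{M'(0)}\big)^2 .
\]
Hence $\limsup_{C\to\infty}\Gamma(C,C)\le\sqrt{M(0)M'(0)}$. Finally, \eqref{eq:cov} gives
\[
2H(1)=\int(1-b)\,dM=M(0)+\int_0^\infty(c^2-1)\,d\ell,
\]
and likewise for $H'(1)$. Insert these formulas and \eqref{eq:Gamma} into
\[
\E(X-X')^2\ge\mathcal W(1,1)=2H(1)+2H'(1)-2\Gamma(1,1). \qedhere
\]
\end{proof}

\paragraph{Consequences of Lemma~\ref{lem:transport}.}
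If $M\equiv0$, then $c\equiv1$, and by \eqref{eq:cov} the lemma reads
\begin{equation}\label{eq:one}
\E(X-X')^2\ge\int(1-\sqrt b)^2\,dM'(b).
\end{equation}
The right side is at least $(1-\sqrt b)^2M'(b)$ for each $b$. This is the bound on Fisher information that follows from \cite[Lemma~5]{LL}.

\begin{lemma}\label{lem:suff}
Suppose a stationary sequence passes every window test. Then every policy, with or without feedback, has $J\ge J_\alpha$. Equality holds only if \eqref{eq:lin} holds almost surely.
\end{lemma}

\begin{proof}
\emph{Step 1: a cost identity.}
Fix a policy of finite cost. Feed its actions $U_t$ into a copy of the plant whose second controller is linear:
\[
\xi_1=X_1,\qquad\zeta_t=\xi_t+U_t,\qquad\epsilon_t=\zeta_t-\beta_t(\zeta_t+N_t),\qquad\xi_{t+1}=A_t\epsilon_t+W_t .
\]
By induction, $\xi_t-X_t$ is $\F_{t-1}$-measurable, $\F_t$ is generated by $\F_{t-1}$ and $\zeta_t+N_t$, and $\epsilon_t-(Z_t-V_t)$ is $\F_t$-measurable. Put
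\[
a_t=\zeta_t-\alpha_t\xi_t,\qquad\hat\epsilon_t=\E[\epsilon_t\mid\F_t],\qquad d_t=\E[Z_t-V_t\mid\F_t].
\]
Then $Z_t-V_t=\epsilon_t-\hat\epsilon_t+d_t$. Orthogonality and Lemma~\ref{lem:lqr}, applied to the copy, give
\begin{equation}\label{eq:id}
J-J_\alpha=\sum_t\E\big[K_ta_t^2-w_t\hat\epsilon_t^2+w_td_t^2\big].
\end{equation}

\emph{Step 2: a deterministic dynamic program.}
Let $e\ge0$ stand for the evidence still required. Set $\phi_{n+1}=0$ and
\begin{align*}
\psi_t(z,e)&=w_t(1-\beta_t)^2z^2\,\mathbf 1\Big\{\frac{z^2}{v_t+r_t}>e\Big\}
+\phi_{t+1}\Big(A_t(1-\beta_t)z,\Big(e-\frac{z^2}{v_t+r_t}\Big)_+\Big),\\
\phi_t(x,e)&=\sup_z\big\{\psi_t(z,e)-K_t(z-\alpha_tx)^2\big\},
\end{align*}
with $\phi_t=\psi_t$ if $k_t=\infty$. These functions are nonnegative and nonincreasing in $e$. The substitution $(x,e)\mapsto(\lambda x,\lambda^2e)$ multiplies them by $\lambda^2$. By \eqref{eq:square} and backward induction, $\psi_t(z,0)=S_tz^2$ and $\phi_t(x,0)=P_tx^2$.

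We claim that $\phi_t(x,e)\le\max\{0,\sup(P_tx^2-\mathcal C)\}$, where the supremum is over paths on windows $[t,\tau]$ with $x_t=x$ and $\mathcal E>e$. Fix $z$, and let $(x',e')$ be the argument of $\phi_{t+1}$ above. If $z^2/(v_t+r_t)>e$, then $\psi_t(z,e)=S_tz^2$. The expression in braces is then $P_tx^2-k_t^2(z-x)^2$, which comes from a path on $[t,t]$. Otherwise it equals
\[
\phi_{t+1}(x',e')-K_t(z-\alpha_tx)^2 .
\]
This is nonpositive if $\phi_{t+1}(x',e')=0$. If not, apply the claim for $t+1$, prepend $(x,z)$ to the paths, and use
\[
P_{t+1}x'^2-K_t(z-\alpha_tx)^2=P_tx^2-k_t^2(z-x)^2-w_t(1-\beta_t)^2z^2 .
\]
This proves the claim by induction. The window tests now give
\begin{equation}\label{eq:zero}
\phi_t(\sqrt{p_t},1)=0\qquad\text{for every }t.
\end{equation}

\emph{Step 3: integration against the profiles.}
Let $M_t$ and $M_t'$ be the profiles of $\xi_t/\sqrt{p_t}$ and $\zeta_t/\sqrt{v_t}$ given $\F_{t-1}$, with associated functions $c_t,c_t'$. Define
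\[
\Phi_t=\int\phi_t(\sqrt{p_t},b)\,dM_t(b),\qquad\Psi_t=\int\psi_t(\sqrt{v_t},b)\,dM_t'(b).
\]
Then $\Phi_1=\Phi_{n+1}=0$. By \eqref{eq:cov} and homogeneity,
\begin{align*}
\Phi_t&=\phi_t\big(\sqrt{p_tM_t(0)},0\big)+\int_0^\infty\phi_t\big(\sqrt{p_t}\,c_t(\ell),1\big)\,d\ell,\\
\Psi_t&\le\psi_t\big(\sqrt{v_tM_t'(0)},0\big)+\int_0^\infty\psi_t\big(\sqrt{v_t}\,c_t'(\ell),1\big)\,d\ell .
\end{align*}
The first line uses \eqref{eq:zero} on the set $\{c_t=1\}$, and the second uses $\psi_t\ge0$. If $k_t<\infty$, the definition of $\phi_t$ gives
\begin{equation}\label{eq:bell}
\psi_t(\sqrt{v_t}\,u',e)\le\phi_t(\sqrt{p_t}\,u,e)+K_tv_t(u'-u)^2 .
\end{equation}
Since $\zeta_t/\sqrt{v_t}-\xi_t/\sqrt{p_t}=a_t/\sqrt{v_t}$, Lemma~\ref{lem:transport} yields
\begin{equation}\label{eq:move}
\Psi_t\le\Phi_t+K_t\E a_t^2 .
\end{equation}
If $k_t=\infty$, then simply $\Psi_t=\Phi_t$.

Now take $X=\zeta_t/\sqrt{v_t}$ and $G=N_t/\sqrt{r_t}$. The noises $N_t,W_t$ are independent of $(X,\F_{t-1})$, also with feedback. We have
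\[
\zeta_t+N_t=\sqrt{v_t+r_t}\;X^{(\beta_t)},\qquad\epsilon_t=\sqrt{v_t(1-\beta_t)}\;X^{(\beta_t)}_\perp .
\]
Thus $\E\hat\epsilon_t^2=v_t(1-\beta_t)^2M_t'(\beta_t)$. As $dM_t'$ has no atom at $\beta_t$, the first term of $\psi_t(\sqrt{v_t},b)$ integrates to $w_t\E\hat\epsilon_t^2$.

Lemma~\ref{lem:filter} applies to $\xi_{t+1}/\sqrt{p_{t+1}}$ with $\rho=A_t^2(1-\beta_t)^2v_t/p_{t+1}$. It says that $dM_{t+1}$ is $\rho$ times the image of $dM_t'$, restricted to $[0,\beta_t+\rho)$, under $b\mapsto(b-\beta_t)_+/\rho$. By homogeneity,
\[
\Phi_{t+1}=\int_{[0,\beta_t+\rho)}\phi_{t+1}\big(A_t(1-\beta_t)\sqrt{v_t},(b-\beta_t)_+\big)\,dM_t'(b).
\]
The integrand is the second term of $\psi_t(\sqrt{v_t},b)$. Hence
\begin{equation}\label{eq:obs}
w_t\E\hat\epsilon_t^2+\Phi_{t+1}\le\Psi_t .
\end{equation}
By induction from $\Phi_1=0$, all terms in \eqref{eq:move} and \eqref{eq:obs} are finite. Summing gives $\sum_tw_t\E\hat\epsilon_t^2\le\sum_tK_t\E a_t^2$, and \eqref{eq:id} gives $J\ge J_\alpha$.

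\emph{Step 4: equality.}
Suppose $J=J_\alpha$. Then every $d_t$ vanishes and \eqref{eq:move} is an equality for every $t$. Assume inductively that $a_j=0$ for $j<t$. Then $\xi_t\sim\mathcal N(0,p_t)$ is independent of $\F_{t-1}$, so $M_t\equiv0$ and $\Phi_t=0$. If $k_t=\infty$, then $a_t=0$ automatically. Otherwise \eqref{eq:zero} and \eqref{eq:bell}, with $u=\sqrt b$ and $u'=1$, give
\[
\psi_t(\sqrt{v_t},b)\le K_tv_t(1-\sqrt b)^2 .
\]
This is strict on some interval $[0,b_0]$ with $b_0>0$, because the left side is at most $S_tv_t<K_tv_t$. On the other hand, \eqref{eq:one} gives
\[
\Psi_t=K_t\E a_t^2\ge K_tv_t\int(1-\sqrt b)^2\,dM_t'.
\]
So $M_t'(b_0)=0$, whence $M_t'\equiv0$, $\Psi_t=0$ and $a_t=0$. It follows that all $\hat\epsilon_t$ vanish and $Z_t-V_t=\epsilon_t$. The plant coincides with its copy, and \eqref{eq:lin} holds.
\end{proof}

The necessary and the sufficient condition are the same.

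\begin{theorem}\label{thm:main}
Consider \eqref{eq:model}--\eqref{eq:cost} with any finite horizon, with or without feedback.
\begin{enumerate}
\item[(a)] If a stationary sequence passes \eqref{eq:test} on every window, then \eqref{eq:lin} is optimal. It is the only optimal policy up to null sets, and no other stationary sequence passes every test.
\item[(b)] If no stationary sequence passes every test, then some policy without feedback costs strictly less than the best affine policy.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:suff}, since distinct stationary sequences give distinct policies. For (b), apply Lemma~\ref{lem:nec} to the sequence of Lemma~\ref{lem:affine}.
\end{proof}

\paragraph{Consequences of Theorem~\ref{thm:main}.}
To decide linear optimality, it is enough to test the gains of any one minimizer of \eqref{eq:det}. If some path has $\mathcal E>x_t^2/p_t$, the S-lemma~\cite{PT} shows that the test on $[t,\tau]$ holds exactly when the tridiagonal quadratic form
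\[
\mathcal C-P_tx_t^2-\lambda\,(\mathcal E-x_t^2/p_t)
\]
is positive semidefinite for some $\lambda\ge0$. Otherwise the test is vacuous.

We turn to the infinite horizon. Let $A,q,k$ be constant, with $q>0$ and $k<\infty$, and normalize $r=w=1$. The \emph{average cost} is $\limsup_n\frac1n\sum_{t\le n}J_t$, where $J_t$ is the $t$th term of \eqref{eq:cost}. A \emph{steady solution} consists of positive numbers $\alpha,\beta,p,v,S,P$ solving \eqref{eq:fwd}--\eqref{eq:bwd} without time indices or boundary conditions. Put $\rho=A^2\alpha^2(1-\beta)^2$. Then $\rho=(1-\beta)(1-q/p)<1-\beta$. For $L\ge1$ define
\[
\kappa_L=\inf\Big\{(y_1-y_0)^2+\sum_{j=2}^L(y_j-\sqrt\rho\,y_{j-1})^2:\ y_L=1,\ y_0^2<\beta\sum_{j=1}^Ly_j^2\Big\}.
\]

\begin{corollary}[infinite horizon]\label{cor:avg}
In this setting, fix a steady solution. The policy $Z_t=\alpha X_t$, $V_t=\beta Y_t$ minimizes the average cost, with or without feedback, if and only if $1-\alpha\le\inf_L\kappa_L$.
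\end{corollary}

\begin{proof}
On a window $[1,L]$ put $x_1=\sqrt p\,y_0$ and $z_j=\sqrt v\,y_j$. Summing \eqref{eq:square} and using $S/K=1-\alpha$ gives
\[
\mathcal C-Px_1^2=Kv\Big[(y_1-y_0)^2+\sum_{j=2}^L(y_j-\sqrt\rho\,y_{j-1})^2-(1-\alpha)y_L^2\Big].
\]
So the test of length $L$ says that $1-\alpha\le\kappa_L$.

We may take $\sigma^2=p$, since the first controller can rescale $X_1$ at a finite cost. Let $\bar J$ be the cost per round of the linear policy. In the $n$-round problem with last weight $w_n=1+A^2P$, the constant sequence $\alpha$ is stationary.

If all tests hold, Lemma~\ref{lem:suff} gives $\sum_{t\le n}J_t+A^2PJ_n\ge n\bar J$ for every policy. A finite average cost keeps $J_n$ bounded along a subsequence. Hence the average cost is at least $\bar J$.

If the test of length $L$ fails, Lemma~\ref{lem:nec} gives $\delta>0$ and an $L$-round policy such that
\[
\sum_{t\le m}J_t+P\,(\E X_{m+1}^2-p)\le m\bar J-\delta
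\]
for $m=L$. Continue it with the linear policy. Then $J_t+P\,\E X_{t+1}^2=\bar J+P\,\E X_t^2$ for $t>L$, so the inequality persists for all $m\ge L$. The law of $X_{m+1}$ has no atoms because $q>0$, and it tends to $\mathcal N(0,p)$ in $\mathsf W$ because $\rho<1$. Thus there are monotone maps $h_m$ with $h_m(X_{m+1})\sim\mathcal N(0,p)$ and $\E(h_m(X_{m+1})-X_{m+1})^2\to0$. Restart both controllers every $m$ rounds, and at each restart choose $Z$ as if the state $X$ were $h_m(X)$. Each block then costs at most $m\bar J-\delta+o(1)$ as $m\to\infty$. For large $m$ the average cost is below $\bar J$.
\end{proof}

\paragraph{Consequences of Corollary~\ref{cor:avg}.}
Every triple with $0<\rho<\alpha<1$ and $0<\beta<1-\rho$ comes from a steady solution, for the data
\[
A=\frac{\sqrt\rho}{\alpha(1-\beta)},\qquad q=\frac{\beta(1-\beta-\rho)}{\alpha^2(1-\beta)^2},\qquad k^2=\frac{\alpha^2(1-\beta)^2}{(1-\alpha)(\alpha-\rho)} .
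\]
With $\chi_L=\sqrt{\beta(1-\rho^L)/(1-\rho)}$ we have
\[
(1-\sqrt\rho)^2(1-\chi_L)^2\le\kappa_L\le\rho^{1-L}(1-\chi_L)^2 .
\]
For the upper bound take $y_j=\rho^{(j-L)/2}$ for $j\ge1$. For the lower bound, let $Q$ be the expression minimized in $\kappa_L$ and $y=(y_1,\dots,y_L)$. Young's convolution inequality gives $\|y\|\le\chi_L\|y\|+\sqrt Q/(1-\sqrt\rho)$, and $\|y\|\ge1$.

So $0<\inf_L\kappa_L$, and the linear region is nonempty. As $\rho\uparrow1-\beta$, each lower bound has a positive limit, while the upper bound has a limit of at most $(1-\beta)^{L+1}$. Hence, for every $L_0$, some steady solution passes all tests of length at most $L_0$ and is not optimal.

\medskip
Finally, return to a finite horizon and suppose that the first controller \emph{moves once}: $k_1=k<\infty$ and $k_t=\infty$ for $t\ge2$. Write $Z_1=f(X_1)$ and call $f$ the encoder.

We may then assume $A_t=1$ and $q_t=0$. To see this, subtract the known effect of the actions $V_j$ and run the Kalman filter with $Z_1$ treated as known. Its innovations show that $\F_t$ is generated by $t$ observations of $Z_1$ in independent Gaussian noises. Its estimate of $Z_t$ has a coefficient $\omega_t>0$ on $Z_1$, so $\E\Var(Z_t\mid\F_t)$ is a constant plus $\omega_t^2\,\E\Var(Z_1\mid\F_t)$. Thus, up to a constant, each $f$ has the same cost as in a problem with $A_t=1$, $q_t=0$ and new $r_t,w_t$.

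In this normal form put $\eta_t^{-1}=\sum_{j\le t}r_j^{-1}$, $v=\alpha_1^2\sigma^2$ and $b_t=v/(v+\eta_t)$. Then $\prod_{j\le t}(1-\beta_j)=1-b_t$ and $S_1=\sum_tw_t(1-b_t)^2$. The evidence of a path telescopes to $z_t^2(v_t-p_{\tau+1})/v_t^2$, so the tests with $t\ge2$ are vacuous. For $t=1$,
\begin{equation}\label{eq:once}
\mathcal E=\frac{z_1^2}{v+\eta_\tau},\qquad\mathcal C=k^2(z_1-x_1)^2+z_1^2\sum_{j<\tau}w_j(1-b_j)^2 .
\end{equation}
By \eqref{eq:square}, the tests become
\[
(k^2+S_1)\big(1-\sqrt{b_\tau}\big)^2\ge\sum_{j\ge\tau}w_j(1-b_j)^2,\qquad\tau=1,\dots,n .
\]
For $n=r_1=w_1=1$ this is the condition of \cite[Lemma~6]{LL}. For $r_t=w_t=1$ and fixed $k$, it tends as $\sigma\to\infty$ to
\[
k^2\ge4\max_\tau\ \tau^2\sum_{j=\tau}^nj^{-2}=n+O(1).
\]
So the limiting threshold $k=2$ of~\cite{LL} grows like $\sqrt n$, and the critical signal is read near round $n/2$.

\begin{theorem}\label{thm:tail}
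Suppose the first controller moves once and no affine policy is optimal. Every optimal encoder has a nondecreasing right-continuous version $f$, called canonical. There are $\varepsilon>0$ and $\Lambda>1$ such that, for all large $T$, the oscillation of $f(x)/x$ is at least $\varepsilon$ on $[T,\Lambda T]$ and on $[-\Lambda T,-T]$. On each tail,
\[
0<\liminf\frac{f(x)}x<\limsup\frac{f(x)}x<2 .
\]
\end{theorem}

\begin{proof}
We adapt \cite[Lemmas~2--4]{LL}, working in the normal form. Given $\F_t$, a sufficient statistic for $Z_1$ has the form $Z_1+\sqrt{\eta_t}\,G$. Let $g_t$ be the conditional mean of $Z_1$ as a function of it, and put $\mathcal R_t(z)=\E(z-g_t(z+\sqrt{\eta_t}\,G))^2$. The likelihood decreases with $|y-Z_1|$, so $(y-g_t(y))^2\le\E(y-Z_1)^2$, as in \cite[Lemma~2.1]{ET}. Hence $\mathcal R_t$ is continuous and $\mathcal R_t(z)\le(|z|+C)^2$.

For almost every $x$, optimality forces $f(x)$ to minimize
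\begin{equation}\label{eq:br}
z\longmapsto k^2(z-x)^2+\sum_tw_t\mathcal R_t(z).
\end{equation}
Minimizers are nondecreasing in $x$. This gives the canonical version, which by continuity is a minimizer for every $x$. With $\bar w=\sum_tw_t$, comparison with $z=k^2x/(k^2+\bar w)$ yields
\[
\limsup_{|x|\to\infty}\,|f(x)/x-1|\le\sqrt{\bar w/(k^2+\bar w)}<1 .
\]

By reflection it remains to prove the oscillation bound on the right tail. If it fails, then along some sequence $T\to\infty$ the functions $f_T(x)=f(Tx)/T$ converge on $[0,\infty)$ to $\alpha_1x$, for some $\alpha_1\in(0,2)$. By monotonicity the convergence is locally uniform. Define $v,b_t,S_1$ from this $\alpha_1$. The joint density of $X_1/T$ and the statistic divided by $T$ is a constant times
\[
T^2\exp\Big(-\frac{T^2}2\Big[\frac{x^2}{\sigma^2}+\frac{(y-f_T(x))^2}{\eta_t}\Big]\Big).
\]
Let $y$ range over a compact subset of $(0,\infty)$. On $x\ge0$, the bracket converges locally uniformly to a quadratic with minimum $y^2/(v+\eta_t)$, attained at $x=b_ty/\alpha_1$. On $x\le0$, it is at least $y^2/\eta_t-o(1)$. It is always at least $x^2/\sigma^2$, and $|f_T(x)|\le2|x|+1$ for large $T$. By Laplace's method, uniformly in such $y$, we have $g_t(Ty)/T\to b_ty$, and the density of the scaled statistic is
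\begin{equation}\label{eq:ld}
\exp\Big(-\frac{T^2y^2}{2(v+\eta_t)}+o(T^2)\Big).
\end{equation}
Dominated convergence gives $\mathcal R_t(Tz)/T^2\to(1-b_t)^2z^2$, locally uniformly in $z>0$. By \eqref{eq:br} at $x=T$, the number $\alpha_1$ minimizes $k^2(z-1)^2+S_1z^2$ over $z>0$. So $(\alpha_1,1,\dots,1)$ is stationary, and the cost given $B=\{T\le X_1\le T+1\}$ is $(P_1+o(1))T^2$.

By Theorem~\ref{thm:main}, some test fails. By \eqref{eq:once}, we may take the failing path on $[1,\tau]$ with $x_1=1$ and $z_1>0$. Redefine $f=Tz_1$ on $[T,T+1]$. For $t\ge\tau$, redefine $g_t=Tz_1$ within distance $\sqrt T$ of $Tz_1$. The cost given $B$ becomes $(\mathcal C+o(1))T^2$. For $t\ge\tau$ we have $z_1^2/(v+\eta_t)>\sigma^{-2}$. Hence \eqref{eq:ld} and H\"older's inequality bound the extra cost off $B$ by $o(\mathbb P(B))$, as in Lemma~\ref{lem:nec}. Since $\mathcal C<P_1$, this contradicts optimality.
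\end{proof}

\begin{definition}[tameness]
Definability allows real parameters. A function is \emph{tame} if it is definable in an $o$-minimal expansion of the real field, that is, one whose definable subsets of $\mathbb R$ are finite unions of points and intervals.
\end{definition}

\begin{corollary}\label{cor:Z}
Under the assumptions of Theorem~\ref{thm:tail}, let $f$ be a canonical optimal encoder. No tame function agrees with $f$ almost everywhere on a half-line, and the structure $(\mathbb R,+,\cdot,\exp,f)$ defines $\mathbb Z$.
\end{corollary}

\begin{proof}
For a tame version $\tilde f$, the ratio $\tilde f(x)/x$ is eventually monotone and so has a limit. Monotonicity of $f$ transfers the limit to $f(x)/x$, contradicting Theorem~\ref{thm:tail}.

For the second claim, put $h(s)=e^{-s}f(e^s)$ and $\delta=\varepsilon/4$. Choose $s_0>0$ so that $0<h<2$ and the oscillation bound holds beyond $s_0$. Since $f$ is nondecreasing,
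\[
h(s')\ge h(s)-2(s'-s)\qquad\text{for }s_0\le s<s'.
\]
For integers $1\le i\le2/\delta$, let $E_i=\{s\ge s_0:h(s)\ge i\delta\}$. Let $\Delta_i$ consist of the points $d\in\overline{E_i}$ such that $(d,d+\delta/2)$ misses $E_i$. Each $\Delta_i$ is definable and $\delta/2$-separated. So $\Delta=\bigcup_i\Delta_i$ is definable, closed and discrete.

Suppose $s<s'$ and $h(s)-h(s')\ge2\delta$. For $i=\lfloor h(s)/\delta\rfloor$, the point $\sup(E_i\cap[s,s'])$ is at most $s'-\delta/2$, and hence lies in $\Delta_i$. Thus $h$ never drops by $2\delta$ on an interval that misses $\Delta$. Each block of length $\log\Lambda$ in such an interval must then contain a rise of more than $3\delta$. This gives a net gain of more than $\delta$ per block. As $h$ is bounded, $\Delta$ is unbounded and has bounded gaps.

The quotients of elements of $\Delta$ are therefore dense in $(0,\infty)$. Hieronymi's theorem~\cite{Hie} states that if $\Delta\subseteq\mathbb R$ is closed and discrete and $F:\Delta^m\to\mathbb R$ has a somewhere dense image, then $(\mathbb R,+,\cdot,F)$ defines $\mathbb Z$. Apply it to $F(d,d')=d/d'$.
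\end{proof}

\section{Conclusions}

In the repeated scalar Witsenhausen problem, linear control can be beaten over a finite horizon only if it can be beaten in one particular way. The first controller waits for a rare state, sends a fixed pattern over a window of rounds, and the second controller cancels the state when it recognizes the pattern. If no such pattern pays, then nonlinearity, memory and feedback are all useless. With process noise, the same tests decide whether a steady solution is optimal for the average cost.

Two questions remain open here: whether nonlinear optima must be non-tame when the first controller moves repeatedly, and whether window tests remain exact for vector states.

\end{document}
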